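\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\md}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\rr}{\mathfrak r}
\newcommand{\rl}{\underline{\mathfrak r}}
\newcommand{\dH}{\dim_{\mathrm H}}
\newcommand{\dP}{\dim_{\mathrm P}}

\title{The Mollification Gap in Stochastic Control:\\
Sharp Roughness Thresholds for Translated Profiles}
\author{Claude}
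\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-horizon control of a diffusion in $\R^d$ with additive noise, where the drift and running cost are Borel and have a common $L^p$ envelope, $p>d+2$. Du and Wei showed that the values of the mollified problems converge to the true value for countable action sets, and that a control which copies the Brownian path can beat their limit. We show that the limit exists for every Borel action set. We then determine how rough a control must be to beat it when the action translates a fixed measurable profile.

Roughness is measured by a logarithmically averaged rate of quadratic variation, normalized to be $d$ for the noise. Let $N$ be the null set on which the profile leaves its essential range. A control that beats the limit must have roughness at least $d-\dH N$ on a set of positive measure, and controls of roughness $d$ always approach the true value. Every threshold between these two bounds occurs, for every value of $\dH N$. The bounds come from a sharp inequality for adapted perturbations of Brownian motion: confinement to a set of codimension $\kappa$ requires roughness $\kappa$, and equality is attained for every real $\kappa\in[0,d]$. Uniformly disconnected sets, such as the middle-thirds Cantor set, require the full roughness $d$. Without the translation structure, a $C^\infty$ control can beat the limit.
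\end{abstract}

\noindent\textbf{Key words.} measurable drift, optimal control, mollification, Lavrentiev gap, Hausdorff dimension, quadratic variation

\smallskip
\noindent\textbf{AMS subject classifications.} 93E20, 60G17, 28A78

\section{Introduction}

Consider the controlled stochastic differential equation
\begin{subequations}\label{eq:problem}
\begin{equation}\label{eq:state}
\mathrm dX_t=b(t,X_t,\alpha_t)\md t+\sqrt2\md W_t,\qquad X_s=x\in\R^d,
\end{equation}
where the control $\alpha$ takes values in an action set $A$. A weak control system $\mathbb A$ has the cost
\begin{equation}
J(\mathbb A;s,x)=\E\int_s^Tf(t,X_t,\alpha_t)\md t,
\end{equation}
and the value function is
\begin{equation}
V(s,x)=\inf_{\mathbb A}J(\mathbb A;s,x).
\end{equation}
\end{subequations}
The data $b$ and $f$ are Borel and are dominated by one function in $L^p$, $p>d+2$. Let $V_\eps$ be the value function obtained by mollifying them in $(t,x)$ at scale $\eps$.

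Du and Wei \cite{DW} proved that $\liminf_{\eps\to0}V_\eps\ge V$, and that $V_\eps\to V$ if $A$ is countable. They also gave an example with $d=1$ and $A=\R$ in which $\lim V_\eps>V$ \cite[Example~3.4]{DW}. Its drift contains the factor $\one_{\{x\ne a\}}$. Mollification erases this factor, whereas the control $\alpha=X$ uses it to switch the drift off. That control reproduces every fluctuation of the noise. We ask how much of this roughness is needed. The answer shows how far the counterexample can be improved, and how far the convergence theorem extends to a continuum of actions.

We first show that, for every Borel action set, $V_\eps$ converges to a limit $V_*$, which is the smallest value obtainable from a countable subset of $A$ (Theorem~\ref{thm:limit}). We then study the gap $V_*-V$ for \emph{translated profiles}:
\begin{equation}\label{eq:profile}
A=\R^d,\qquad (b,f)(t,x,a)=G\big(t,x,g(x-a)\big),
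\end{equation}
where $g$ is Borel and $G$ is continuous in its last argument. One may think of $a$ as the position of an actuator of shape $g$. The example of \cite{DW} has this form. A control can beat $V_*$ only by keeping $X_t-\alpha_t$, for a positive amount of time, in the null set $N_g$ on which $g$ leaves its essential range.

We define the \emph{roughness} of a control at time $t$ by
\begin{equation}\label{eq:roughness}
\rr_\alpha(t)=\limsup_{\delta\downarrow0}\frac1{\log(1/\delta)}\int_\delta^{t-s}\frac{|\alpha_t-\alpha_{t-h}|^2}{2h}\,\frac{\mathrm dh}{h}.
\end{equation}
This is half the rate of quadratic variation, averaged over scales. At almost every time it equals $0$ for a control of bounded variation, $k$ for a control that copies $k$ coordinates of $X$, and $d$ for $\alpha=X$. Our basic result is that, for every Borel set $N$ and almost every $(t,\omega)$,
\begin{equation}\label{eq:law}
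X_t-\alpha_t\in N\quad\Longrightarrow\quad \rr_\alpha(t)\ge d-\dH N
\end{equation}
(Theorem~\ref{thm:lower}). Subspaces give equality for integer codimensions. We construct sets and controls that give equality for every real codimension (Theorem~\ref{thm:equality}). The dimension of a set does not, however, determine the roughness it requires. For $d=1$, the middle-thirds Cantor set requires roughness $1$, as much as a single point.

For the data \eqref{eq:profile}, let $V^\kappa$ be the value over controls of roughness at most $\kappa$. We obtain
\[
V^\kappa=\lim_{\eps\to0}V_\eps\quad\text{for }0\le\kappa<d-\dH N_g,
\qquad V^\kappa=V\quad\text{for }\kappa\ge d
\]
(Theorem~\ref{thm:bounds}). For these data, the failure of mollification is thus a Lavrentiev gap between regular and rough controls. Both bounds are optimal: whatever the dimension of $N_g$, the whole gap can close at any prescribed $\kappa\in[d-\dH N_g,d]$ (Theorem~\ref{thm:triangle}). If $N_g$ is unrestricted, the gap can also close gradually, along any prescribed nonincreasing function of $\kappa$ (Theorem~\ref{thm:shape}).

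Several earlier works are related to these questions. Criens, Park and Park \cite[Proposition~3.7 and Remark~3.8]{CPP} proved lower semicontinuity of the value under perturbations of the coefficients in exit-time problems, and showed that upper semicontinuity can fail. Their data are continuous in the action, and the failure comes from nonuniqueness for a measurable diffusion matrix. On the probabilistic side, Bertoin \cite{Bertoin} studied local times of Dirichlet processes, and Fournier and Printems \cite{FP} and Bally and Caramellino \cite{BC} gave criteria for absolute continuity of marginal laws. Those works concern the existence of densities, whereas \eqref{eq:law} limits how singular a law can be. Peres and Sousi \cite{PS} studied dimensions for Brownian motion plus a deterministic function, in which case the marginals remain Gaussian. A static relative of \eqref{eq:law} is the link between information dimension and mean-square estimation error \cite{WV}. We know of no earlier form of \eqref{eq:law} or of its equality cases.

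The proofs borrow three ideas. The first is to absorb a perturbation into a Girsanov drift by spreading it over the remaining time, as in Eldan, Mikulincer and Zhai \cite[Section~2.2]{EMZ}. We use a pathwise version, based on the classical $L^2$ identity for Hardy's averaging operator; see \cite{BHS}. The second is the subdivision of increments, familiar from constancy theorems for integer-valued functions \cite{Brezis}. The third is the use of sets defined by digit restrictions \cite{BP}.

Some structure such as \eqref{eq:profile} is necessary. For general Borel data, a $C^\infty$ control can attain $V<V_*$ (Appendix~\ref{app:smooth}). We also note two limits of our results. The extremal controls are c\`adl\`ag, and we do not claim that they can be chosen continuous. We determine which thresholds occur in each dimension, but we give no formula for the threshold of an arbitrary set.

\section*{Preliminaries}

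Fix $T>0$ and let $Q_T=[0,T]\times\R^d$. Filtrations satisfy the usual conditions, $W$ is a $d$-dimensional Brownian motion, and $B=\sqrt2\,W$. For processes, ``almost everywhere'' refers to $\mathrm dt\otimes\PP$. We write $|F|$ for Lebesgue measure, and $\dH$ and $\dP$ for Hausdorff and packing dimension.

For a Borel path $y:[s,T]\to\R^d$, put
\[
[y]_{t,\delta}=\Big(\int_\delta^{t-s}\frac{|y_t-y_{t-h}|^2}{h^2}\md h\Big)^{1/2},
\]
with the value $0$ if $\delta\ge t-s$. Then $\rr_y(t)$ is the upper limit of $[y]_{t,\delta}^2/(2\log(1/\delta))$ as $\delta\downarrow0$. We denote the lower limit by $\rl_y(t)$. By monotonicity, both limits can be computed along $\delta=4^{-j}$, so they are jointly measurable when $y$ is a measurable process.

If $z$ is bounded and differentiable at $t$, then $[z]_{t,\delta}$ is bounded in $\delta$. Minkowski's inequality therefore gives
\begin{equation}\label{eq:BV}
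\rr_{y+z}(t)=\rr_y(t),\quad \rl_{y+z}(t)=\rl_y(t)
\quad\text{for a.e. $t$, if $z$ has bounded variation.}
\end{equation}

\begin{lemma}[Averaging over scales]\label{lem:LLN}
Let $I\subset(0,\infty)$ be a Borel set such that $\int_{I\cap[\delta,1]}\mathrm dh/h=(\theta+o(1))\log(1/\delta)$. Let $\varphi$ be Borel with $0\le\varphi(z)\le|z|^2$, and let $Z\sim\mathcal N(0,2I_d)$. For each $t>0$, almost surely,
\[
\lim_{\delta\downarrow0}\frac1{\log(1/\delta)}\int_{I\cap[\delta,t]}
\varphi\Big(\frac{B_t-B_{t-h}}{\sqrt h}\Big)\frac{\mathrm dh}h=\theta\,\E\varphi(Z).
\]
In particular, $\rl_B(t)=\rr_B(t)=d$ almost surely.
\end{lemma}

\begin{proof}
The normalized increments have the law of $Z$, and those at lags $h'<h$ have correlation $\sqrt{h'/h}$. By Hermite expansion, the covariance of their images under $\varphi$ is at most $C\sqrt{h'/h}$ in absolute value. Hence the integral has variance $O(\log(1/\delta))$. Chebyshev's inequality and the Borel--Cantelli lemma give convergence along $\delta=e^{-n^2}$, and monotonicity in $\delta$ gives the full limit.
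\end{proof}

A set $N$ is \emph{uniformly disconnected} \cite{DS} if there is $K\ge1$ such that
\begin{equation}\label{eq:UD}
|y_0-y_L|\le K\max_{0\le i<L}|y_i-y_{i+1}|\qquad\text{for all $L\ge1$ and }y_0,\dots,y_L\in N.
\end{equation}
An example is $\mathcal C_\lambda^d$, where $\mathcal C_\lambda\subset[0,1]$ is the symmetric Cantor set of ratio $\lambda\in(0,1/2)$. Indeed, if $y_0$ and $y_L$ first lie in different cubes at generation $k+1$, then $|y_0-y_L|\le\sqrt d\,\lambda^k$, while some step of the chain has length at least $(1-2\lambda)\lambda^k$. The dimension $d\log2/\log(1/\lambda)$ of this set takes every value in $(0,d)$.

\subsection*{Problem Formulation}

We work in the setting of \cite{DW}.

\begin{assumption}\label{ass:main}
The action set $A$ is a nonempty Borel subset of a Polish space. The map $(b,f):Q_T\times A\to\R^d\times\R$ is Borel, and $|b(t,x,a)|+|f(t,x,a)|\le\Phi(t,x)$ everywhere, where $\Phi\in L^p(Q_T)$ is Borel and $p>d+2$.
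\end{assumption}

An \emph{admissible system} starting from $(s,x)$ consists of a stochastic basis with a Brownian motion $W$, a progressively measurable $A$-valued process $\alpha$, and a continuous adapted solution $X$ of \eqref{eq:state}. The infimum in \eqref{eq:problem} runs over all such systems.

Fix a smooth compactly supported probability density $\zeta$ on $\R^{1+d}$. For each $a$, extend $b(\cdot,\cdot,a)$ and $f(\cdot,\cdot,a)$ by zero outside $Q_T$ and convolve them with $\eps^{-d-1}\zeta(\cdot/\eps)$. The resulting problem has the value function $V_\eps$. We write $H(t,x,P,a)=b(t,x,a)\cdot P+f(t,x,a)$ and call $\inf_aH$ the Hamiltonian. We use the following results.

\begin{lemma}[Du and Wei]\label{lem:DW}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}
\item[\rm(i)] $V$ is the unique $W^{1,2}_p(Q_T)$ solution of $\partial_tu+\Delta u+\inf_aH(t,x,\nabla u,a)=0$, $u(T,\cdot)=0$, and it is continuous {\rm\cite[Theorem~2.1]{DW}}. Hence two problems have the same value function if, for a.e.\ $(t,x)$, their Hamiltonians agree for all $P$.
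\item[\rm(ii)] The state equation has a unique strong solution under every Borel feedback, and $V$ is the infimum of the feedback costs {\rm\cite[Lemma~1.1 and Corollary~2.7]{DW}}.
\item[\rm(iii)] The family $\{V_\eps\}$ is equicontinuous and $\liminf_{\eps\to0}V_\eps\ge V$. If $A$ is countable, then $V_\eps\to V$ {\rm\cite[Proposition~3.1, Theorem~3.3 and Section~3.2]{DW}}.
\end{enumerate}
\end{lemma}

Our results on roughness in the control problem require a second assumption.

\begin{assumption}\label{ass:profile}
The data have the form \eqref{eq:profile}, where $g:\R^d\to\R^m$ and $G:Q_T\times\R^m\to\R^d\times\R$ are Borel, and $G(t,x,\cdot)$ is continuous for every $(t,x)$.
\end{assumption}

The \emph{essential range} $R_g$ is the closed set of $v\in\R^m$ such that $|g^{-1}(O)|>0$ for every open $O\ni v$. The \emph{exceptional set}
\[
N_g=\{y\in\R^d:g(y)\notin R_g\}
\]
is Borel and Lebesgue null. For $\kappa\ge0$, we set
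\[
V^\kappa(s,x)=\inf\big\{J(\mathbb A;s,x):\ \mathbb A\text{ is admissible and }\rr_\alpha\le\kappa\text{ a.e.}\big\}.
\]

Section~\ref{sec:confine} proves \eqref{eq:law} and its sharpness. Section~\ref{sec:gap} applies these results to the mollified problem. Appendix~\ref{app:step} contains an approximation by step controls, and Appendix~\ref{app:smooth} contains the counterexample for general Borel data.

\section{Confinement to Thin Sets}\label{sec:confine}

This section does not use the control problem. We consider a process
\[
X_t=x+\int_s^t\beta_r\md r+B_t-B_s,\qquad t\in[s,T],
\]
where $\beta$ is progressively measurable with integrable paths. The state of every admissible system has this form.

\subsection{Main Results}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\alpha$ be a progressively measurable $\R^d$-valued process and let $N\subset\R^d$ be Borel. For almost every $(t,\omega)$ with $X_t-\alpha_t\in N$, the following hold.
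\begin{enumerate}
\item[\rm(i)] $\rr_\alpha(t)\ge d-\dH N$ and $\rl_\alpha(t)\ge d-\dP N$.
\item[\rm(ii)] If $N$ is uniformly disconnected, then $\rr_\alpha(t)\ge d$.
\end{enumerate}
\end{theorem}

Both inequalities in (i) are attained in every dimension.

\begin{theorem}[Equality]\label{thm:equality}
For each $\kappa\in[0,d]$ there is a $\sigma$-compact Lebesgue null set $N_\kappa\subset\R^d$, with $\dH N_\kappa=\dP N_\kappa=d-\kappa$, which has the following property. For every $(s,x)$ and $\beta=0$, there is a c\`adl\`ag process $\alpha$, adapted to the augmented filtration of $X$, such that almost surely
\[
X_t-\alpha_t\in N_\kappa\ \text{ for all }t\in[s,T],
\qquad \rl_\alpha(t)=\rr_\alpha(t)=\kappa\ \text{ for a.e. }t\in[s,T].
\]
\end{theorem}

Theorem~\ref{thm:lower} also bounds the time spent in $N$ by a quadratic variation that involves no averaging over scales.

\begin{corollary}
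If $\alpha$ in Theorem~\ref{thm:lower} has square-integrable paths, then almost surely
\[
2(d-\dP N)\,\big|\{t\in[s,T]:X_t-\alpha_t\in N\}\big|
\le\limsup_{h\downarrow0}\frac1h\int_{s+h}^T|\alpha_t-\alpha_{t-h}|^2\md t.
\]
\end{corollary}

\begin{proof}
Let $q$ be the right-hand side, which we may assume finite. Fubini's theorem gives $\int_s^T[\alpha]_{t,\delta}^2\md t\le(q+o(1))\log(1/\delta)$. By Fatou's lemma, $2\int_s^T\rl_\alpha(t)\md t\le q$, and Theorem~\ref{thm:lower}(i) applies.
\end{proof}

In the proofs below we take $s=0$ and $X=B$. This loses no generality: shift time, subtract the absolutely continuous process $x+\int_s^\cdot\beta_r\md r$ from both $X$ and $\alpha$, and use \eqref{eq:BV}.

\subsection{Proof of Theorem~\ref{thm:lower}(i): A Change of Measure}

For a compact set $F$, let $F^{(\rho)}$ be its closed $\rho$-neighbourhood.

\begin{lemma}\label{lem:girsanov}
Let $0<\delta<t\le T$, $L>0$ and $q>1$, and let $F\subset\R^d$ be compact. Then the event
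\[
\Gamma=\Big\{B_t-\alpha_t\in F,\quad[\alpha]_{t,\delta}^2+\frac{|\alpha_t|^2}t\le L\Big\}
\]
satisfies
\[
\PP(\Gamma)\le\Big(e^{qL/4}\,(4\pi t)^{-d/2}\,\big|F^{(\sqrt{L\delta})}\big|\Big)^{1-1/q}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an adapted path that ends near $\alpha_t$.}
On $\Gamma$ we have
\[
\int_0^{t-\delta}|\alpha_r|^2\md r\le2t^2[\alpha]_{t,\delta}^2+2t|\alpha_t|^2\le2t^2L.
\]
Let $y_r=\alpha_r$ before the time $\inf\{r:\int_0^r|\alpha_{r'}|^2\md r'>2t^2L\}$, and let $y_r=0$ from then on. The process $y$ is progressively measurable, has square-integrable paths, and equals $\alpha$ on $[0,t-\delta)$ on the event $\Gamma$. For $r<t$, define
\[
v_r=(t-r)\int_0^r\frac{y_{r'}}{(t-r')^2}\md r',
\qquad\text{so that}\qquad y_r=v_r+(t-r)\dot v_r\quad\text{for a.e. }r.
\]
For every $\xi\in\R^d$, expanding the square gives
\[
\frac{|y_r-\xi|^2}{(t-r)^2}=|\dot v_r|^2+\frac{\mathrm d}{\mathrm dr}\,\frac{|v_r-\xi|^2}{t-r}.
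\]
This identity holds path by path, so we may take $\xi=\alpha_t$. Integrating over $[0,t-\delta]$, we find that on $\Gamma$,
\begin{equation}\label{eq:hardy}
\int_0^{t-\delta}|\dot v_r|^2\md r+\frac{|v_{t-\delta}-\alpha_t|^2}\delta
=[\alpha]_{t,\delta}^2+\frac{|\alpha_t|^2}t\le L.
\end{equation}

\emph{Step 2: removing this path by Girsanov's theorem.}
Let
\[
\tau=\inf\Big\{r:\int_0^r|\dot v_{r'}|^2\md r'>L\Big\}\wedge(t-\delta).
\]
By \eqref{eq:hardy}, on $\Gamma$ we have $\tau=t-\delta$ and $|v_\tau-\alpha_t|\le\sqrt{L\delta}$. Hence
\[
\Gamma\subset\Gamma':=\big\{B_t-v_\tau\in F^{(\sqrt{L\delta})}\big\}.
\]
The process $\vartheta=2^{-1/2}\dot v\,\one_{[0,\tau]}$ satisfies $\int_0^t|\vartheta_r|^2\md r\le L/2$. Thus $\widetilde W=W-\int_0^\cdot\vartheta_r\md r$ is a Brownian motion under the equivalent measure $\widetilde\PP$ given by
\[
\frac{\mathrm d\PP}{\mathrm d\widetilde\PP}
=\exp\Big(-\int_0^t\vartheta_r\cdot\mathrm d\widetilde W_r-\frac12\int_0^t|\vartheta_r|^2\md r\Big),
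\qquad\text{and}\qquad
\widetilde\E\Big(\frac{\mathrm d\PP}{\mathrm d\widetilde\PP}\Big)^q\le e^{q(q-1)L/4}.
\]
H\"older's inequality yields $\PP(\Gamma')\le(e^{qL/4}\widetilde\PP(\Gamma'))^{1-1/q}$. Under $\widetilde\PP$, the vector $B_t-v_\tau=\sqrt2\,\widetilde W_t$ has a density bounded by $(4\pi t)^{-d/2}$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}{\rm(i)}]
By Fubini's theorem, it suffices to prove the assertions almost surely for each fixed $t>0$. Let $\sigma,\kappa>0$ satisfy $\sigma+\kappa<d$, and choose $q>1$ with $\sigma+q\kappa<d$. Put
\[
\delta_j=4^{-j},\qquad L_j=2\kappa\log(1/\delta_j).
\]
Suppose that $F_j$ is a union of at most $2^{j\sigma}$ closed balls of radius $2^{-j}$. Then
\[
e^{qL_j/4}\,\big|F_j^{(\sqrt{L_j\delta_j})}\big|\le Cj^{d/2}\,2^{-j(d-\sigma-q\kappa)}.
\]
Lemma~\ref{lem:girsanov} and the Borel--Cantelli lemma show that almost surely, for all large $j$,
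\begin{equation}\label{eq:BC}
B_t-\alpha_t\in F_j\quad\Longrightarrow\quad
[\alpha]_{t,\delta_j}^2>2\kappa\log(1/\delta_j)-|\alpha_t|^2/t.
\end{equation}

Assume first that $\dH N<\sigma$. For each $i\ge1$, cover $N$ by closed balls of dyadic radii whose $\sigma$th powers sum to at most $2^{-i}$. Let $F_j$ be the union of all the balls of radius $2^{-j}$ in these covers. There are at most $2^{j\sigma}$ such balls, and each point of $N$ lies in infinitely many $F_j$. By \eqref{eq:BC}, $\rr_\alpha(t)\ge\kappa$ almost surely on $\{B_t-\alpha_t\in N\}$.

Assume next that $\dP N<\sigma$. Then $N$ is covered by countably many compact sets of upper box dimension less than $\sigma$. For each of them, we can choose $F_j$ to contain it for all large $j$. Now \eqref{eq:BC} gives $\rl_\alpha(t)\ge\kappa$ almost surely on $\{B_t-\alpha_t\in N\}$. Letting $\sigma$ and $\kappa$ run through the rationals proves both bounds.
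\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(ii): Subdivision of Increments}

Put $Y=B-\alpha$. Inside a uniformly disconnected set, $Y$ can move only by jumps comparable to its total displacement. We show that finite roughness then leaves $Y$ almost motionless at most scales, so that $\alpha$ has to follow $B$.

For $M\in\mathbb N$, let $\varphi_M(z)=|z|^2\wedge M^2$. By Fubini's theorem, for almost every $\omega$ the conclusion of Lemma~\ref{lem:LLN}, with $I=(0,\infty)$, holds at a.e.\ $t$ for $|z|^2$ and for every $\varphi_M$. Fix such an $\omega$, and suppose that
\[
\{t:Y_t\in N,\ \rr_\alpha(t)<d\}
\]
has positive measure. By Minkowski's inequality, $\rr_Y<\infty$ a.e.\ on this set. Hence it has a measurable subset $E$ of positive measure such that, for some $\delta_0\in(0,1)$ and $C_0<\infty$,
\begin{equation}\label{eq:E}
E\subset[\delta_0,T],\qquad
[Y]_{t,\delta}^2\le C_0\log(1/\delta)\quad\text{for }t\in E,\ \delta<\delta_0.
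\end{equation}

\emph{Step 1: large increments are rare.}
For $0<h<\delta_0$ and $\lambda>0$, define
\[
\mu(h,\lambda)=\big|\{t\in E:|Y_t-Y_{t-h}|>\lambda\sqrt h\}\big|,
\qquad
\bar\mu(\lambda)=\liminf_{\delta\downarrow0}\frac1{\log(1/\delta)}\int_\delta^{\delta_0}\mu(h,\lambda)\frac{\mathrm dh}h.
\]
We have $\int_0^\infty2\lambda\mu(h,\lambda)\md\lambda=h^{-1}\int_E|Y_t-Y_{t-h}|^2\md t$. Fatou's lemma and \eqref{eq:E} therefore give $\int_0^\infty2\lambda\bar\mu(\lambda)\md\lambda\le C_0|E|$. Since $\bar\mu$ is nonincreasing,
\begin{equation}\label{eq:tail}
\lambda^2\bar\mu(\lambda)\to0\qquad\text{as }\lambda\to\infty.
\end{equation}

\emph{Step 2: moderate increments produce large ones at finer scales.}
Fix $\eta>0$ and $L\in\mathbb N$, and put $t_i=t-ih/L$ for $0\le i\le L$. Translations are continuous in $L^1$, so the set of $t\in E$ for which some $t_i\notin E$ has measure $o(1)$ as $h\to0$. For the other $t\in E$, all the points $Y_{t_i}$ lie in $N$. If in addition $|Y_t-Y_{t-h}|>\eta\sqrt h$, then \eqref{eq:UD} provides an $i<L$ with
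\[
|Y_{t_i}-Y_{t_i-h/L}|>\frac{\eta\sqrt L}K\,\sqrt{h/L}.
\]
Consequently $\mu(h,\eta)\le L\mu(h/L,\eta\sqrt L/K)+o(1)$. As $\mu$ is bounded, replacing $h$ by $h/L$ does not affect its limiting logarithmic averages. Thus
\[
\bar\mu(\eta)\le L\,\bar\mu(\eta\sqrt L/K).
\]
Letting $L\to\infty$ and using \eqref{eq:tail}, we obtain $\bar\mu(\eta)=0$. By Fatou's lemma, for a.e.\ $t\in E$ and every rational $\eta>0$,
\begin{equation}\label{eq:still}
\liminf_{\delta\downarrow0}\frac1{\log(1/\delta)}\int_\delta^{\delta_0}
\one_{\{|Y_t-Y_{t-h}|>\eta\sqrt h\}}\frac{\mathrm dh}h=0.
\end{equation}

\emph{Step 3: conclusion.}
The function $\varphi_M$ is $2M$-Lipschitz and bounded by $M^2$. Hence
\[
|z-w|^2\ge\varphi_M(z)-2M\eta-M^2\one_{\{|w|>\eta\}}.
\]
Take $z=(B_t-B_{t-h})/\sqrt h$ and $w=(Y_t-Y_{t-h})/\sqrt h$, and average against $\mathrm dh/h$. Lemma~\ref{lem:LLN} and \eqref{eq:still} give $2\rr_\alpha(t)\ge\E\varphi_M(Z)-2M\eta$ for a.e.\ $t\in E$. Letting $\eta\to0$ and then $M\to\infty$ yields $\rr_\alpha\ge d$ a.e.\ on $E$. This contradicts the choice of $E$.\qed

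\subsection{Proof of Theorem~\ref{thm:equality}: Tracking on a Fraction of the Scales}

The control will follow $B$ on a proportion $\theta=\kappa/d$ of the scales, and the remaining displacement will be rounded to a lattice. We group the scales into long blocks so that the rounding contributes no roughness.

\emph{Step 1: construction.}
For $n\ge0$, set
\[
k_{2n}=n^8,\qquad k_{2n+1}=n^8+\max\big\{\lfloor\theta((n+1)^8-n^8)\rfloor,\ n\big\}.
\]
The sequence $(k_m)$ is nondecreasing. Let $\rho_m=2^{-k_m}$. The sums $S_n=\sum_{i<n}(k_{2i+1}-k_{2i})$ satisfy
\begin{equation}\label{eq:Sn}
S_n=\theta n^8+O(n^2),\qquad S_n\ge n(n-1)/2.
\end{equation}
Sample $B$ with time step $\rho_m^2$ and round each coordinate down to a multiple of $\rho_m$:
\[
\pi_m(t)=\rho_m^2\lfloor t/\rho_m^2\rfloor,\qquad
B^m_t=\rho_m\big\lfloor B_{\pi_m(t)}/\rho_m\big\rfloor\in\rho_m\mathbb Z^d.
\]
These are adapted right-continuous step processes, and
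\begin{equation}\label{eq:approx}
\E|B^m_t-B_t|^2\le C\rho_m^2,\qquad
\sup_{t\le T}|B^m_t-B_t|\le C(\omega)\rho_m\sqrt{1+k_m}.
\end{equation}
The second bound holds almost surely, by L\'evy's modulus of continuity. Define
\begin{equation}\label{eq:control}
Y=\sum_{n\ge1}(B^{2n}-B^{2n-1}),\qquad
\alpha=B-Y=B^0+\sum_{n\ge0}(B^{2n+1}-B^{2n}).
\end{equation}
Both series converge uniformly almost surely, so $\alpha$ is adapted and c\`adl\`ag.

\emph{Step 2: the set.}
For $K\in\mathbb N$, let
\[
N^K=\Big\{\sum_{n\ge1}y_n:\ y_n\in\rho_{2n}\mathbb Z^d,\ |y_n|\le Kn^4\rho_{2n-1}\Big\},
\qquad N_\kappa=\bigcup_KN^K.
\]
Each $N^K$ is compact, being a continuous image of a product of finite sets. The lattices $\rho_m\mathbb Z^d$ increase with $m$. Hence \eqref{eq:approx} shows that, almost surely, $Y_t\in N_\kappa$ for all $t$.

There are at most $(3Ki^4\rho_{2i-1}/\rho_{2i})^d$ choices of $y_i$. Moreover $\rho_{2i-1}\le2^{-(i-1)^8}$, so $\sum_{i>n}|y_i|\le r_n:=CKn^42^{-n^8}$. Thus $N^K$ is covered by $M_n$ balls of radius $r_n$, where
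\[
\log_2M_n\le d(n^8-S_n)+O(n\log n).
\]
The second part of \eqref{eq:Sn} gives $M_nr_n^d\to0$, so $|N^K|=0$. The first part, together with $\log r_{n+1}/\log r_n\to1$, bounds the upper box dimension of $N^K$ by $d(1-\theta)$. Therefore
\begin{equation}\label{eq:dim}
|N_\kappa|=0,\qquad\dH N_\kappa\le\dP N_\kappa\le d-\kappa.
\end{equation}

\emph{Step 3: the rounding errors.}
For $m\ge1$, the set of $t\le T$ with $t-\pi_m(t)<\rho_m^2/m^2$ has measure at most $(T+1)/m^2$. So a.e.\ $t$ belongs to only finitely many of these sets and to none of the time grids. Fix such a $t$. There is $c_t\in(0,1)$ with
\begin{equation}\label{eq:goodt}
t-\pi_m(t)\ge c_t\rho_m^2(1+m)^{-2}\qquad\text{for all }m\ge0.
\end{equation}
For a process $y$, write $Dy(h)=y_t-y_{t-h}$. Let $\|\cdot\|$ be the norm of $L^2((0,t),h^{-2}\mathrm dh)$, and define
\[
e_m=DB^m-\one_{\{h\ge\rho_m^2\}}DB,\qquad \Xi^n=\sum_{i\ge n}(B^{2i+1}-B^{2i}).
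\]
By \eqref{eq:goodt}, $e_m(h)=0$ for $h<c_t\rho_m^2(1+m)^{-2}$. For every $h$ we have $\E|e_m(h)|^2\le C\rho_m^2$. This follows from \eqref{eq:approx} and, when $h<\rho_m^2$, from $\E|DB(h)|^2=2dh$. Also, \eqref{eq:approx} gives $\E|\Xi^n_r|^2\le C\rho_{2n}^2$ for every $r$. Integrating these bounds, we obtain
\[
\E\|e_m\|^2\le Cc_t^{-1}(1+m)^2,\qquad
\E\big\|\one_{\{h\ge\rho_{2n}^2\}}D\Xi^n\big\|^2\le C.
\]
By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:errors}
\|e_m\|=O(m^2),\qquad\big\|\one_{\{h\ge\rho_{2n}^2\}}D\Xi^n\big\|=O(n).
\end{equation}

\emph{Step 4: the roughness.}
Let $I=\bigcup_{i\ge0}[\rho_{2i+1}^2,\rho_{2i}^2)$. Given a small $\delta$, choose $n$ with $\rho_{2n}^2\le\delta<\rho_{2n-2}^2$. Then $\log(1/\delta)\sim2n^8\log2$, and \eqref{eq:Sn} gives
\[
\int_{I\cap[\delta,1]}\frac{\mathrm dh}h=(\theta+o(1))\log(1/\delta).
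\]
For $h\ge\delta$, formula \eqref{eq:control} reads
\[
D\alpha=\one_I\,DB+DB^0+\sum_{i<n}(e_{2i+1}-e_{2i})+D\Xi^n.
\]
Here $\|DB^0\|<\infty$ by \eqref{eq:goodt}. Hence \eqref{eq:errors} gives
\[
[\alpha]_{t,\delta}=\big\|\one_{I\cap[\delta,t]}\,DB\big\|+O(n^3).
\]
The error is $o(\sqrt{\log(1/\delta)})$. By Lemma~\ref{lem:LLN}, the square of the main term is almost surely $(2d\theta+o(1))\log(1/\delta)$. Therefore $\rl_\alpha(t)=\rr_\alpha(t)=\kappa$ almost surely, and Fubini's theorem gives the assertion about $\alpha$.

Finally, Theorem~\ref{thm:lower}(i), applied to this $\alpha$, shows that $\dH N_\kappa\ge d-\kappa$. So both dimensions in \eqref{eq:dim} equal $d-\kappa$.\qed

\section{The Mollified Limit and the Roughness Thresholds}\label{sec:gap}

We return to the control problem. For a nonempty countable set $D\subset A$, let $V[D]$ be the value function when the actions are restricted to $D$.

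\subsection{Main Results}

The first result needs no structure beyond that of \cite{DW}.

\begin{theorem}[The limit]\label{thm:limit}
Under Assumption~\ref{ass:main}, $V_\eps$ converges locally uniformly on $Q_T$ to a function $V_*\ge V$. Moreover, $V_*\le V[D]$ for every nonempty countable $D\subset A$, and there is one such set for which equality holds on all of $Q_T$.
\end{theorem}

\begin{theorem}[Bounds on the threshold]\label{thm:bounds}
Let Assumptions~\ref{ass:main} and~\ref{ass:profile} hold.
\begin{enumerate}
\item[\rm(i)] $V\le V^\kappa\le V_*$ for all $\kappa\ge0$, and $V^\kappa=V$ for $\kappa\ge d$.
\item[\rm(ii)] If an admissible system has cost less than $V_*(s,x)$, then $\rr_\alpha\ge d-\dH N_g$ on a set of positive $\mathrm dt\otimes\PP$ measure. In particular, $V_\eps\to V^\kappa$ locally uniformly whenever $0\le\kappa<d-\dH N_g$.
\item[\rm(iii)] If $N_g$ is covered by countably many uniformly disconnected Borel sets, then {\rm(ii)} holds with $d$ in place of $d-\dH N_g$.
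\end{enumerate}
\end{theorem}

In \cite[Example~3.4]{DW} we have $d=1$ and $N_g=\{0\}$. Thus no control that is a.e.\ less rough than the noise beats the mollified limit in that example. The next theorem shows what other profiles allow.

\begin{theorem}[Every permitted threshold occurs]\label{thm:triangle}
Let $0\le\sigma\le d$ and $d-\sigma\le\kappa_0\le d$. There are bounded data satisfying Assumptions~\ref{ass:main} and~\ref{ass:profile}, with $f$ smooth and independent of the action, such that $\dH N_g=\sigma$, $V<V_*$ on $[0,T)\times\R^d$, and
\[
V^\kappa=V_*\quad\text{for }0\le\kappa<\kappa_0,\qquad V^\kappa=V\quad\text{for }\kappa\ge\kappa_0.
\]
From every initial point there is an optimal control with $\rr_\alpha=\kappa_0$ a.e.
\end{theorem}

If $N_g$ is unrestricted, then monotonicity and Theorem~\ref{thm:bounds}(i) are the only constraints on the way the gap closes.

\begin{theorem}[Every monotone shape occurs]\label{thm:shape}
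Let $\phi:[0,d]\to[0,1]$ be nonincreasing, with $\phi(d)=0$. There are bounded data satisfying Assumptions~\ref{ass:main} and~\ref{ass:profile}, with $b=0$, such that $V<V_*$ on $[0,T)\times\R^d$ and
\[
V^\kappa=V+\phi(\kappa)(V_*-V)\qquad\text{for all }\kappa\in[0,d].
\]
\end{theorem}

The proof of Theorem~\ref{thm:triangle} uses a variant of the example of Du and Wei in which the optimal controls can be identified exactly.

\begin{example}\label{ex:drift}
Let $N\subset\R^d$ be a nonempty Borel null set, and put
\[
u(t,x)=(T-t)e^{-|x|^2},\qquad f=-\partial_tu-\Delta u,\qquad
b(t,x,a)=\one_{\{x-a\notin N\}}\nabla u(t,x).
\]
Both assumptions hold, with $g=\one_{\R^d\setminus N}$, $R_g=\{1\}$ and $N_g=N$. By It\^o's formula, every admissible system satisfies
\begin{equation}\label{eq:cost}
J(\mathbb A;s,x)=u(s,x)+\E\int_s^T\one_{\{X_t-\alpha_t\notin N\}}|\nabla u(t,X_t)|^2\md t.
\end{equation}
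Take $X_t=x+B_t-B_s$ and any progressively measurable $\alpha$ with $X-\alpha\in N$ a.e., for instance $\alpha=X-y_0$ with $y_0\in N$. This system is admissible and has cost $u(s,x)$. Hence it is optimal and $V=u$.

If $D$ is countable, then for a.e.\ $(t,x)$ we have $b(t,x,a)=\nabla u(t,x)$ for all $a\in D$. By Lemma~\ref{lem:DW}(i) and Theorem~\ref{thm:limit}, $V_*$ is the cost of the uncontrolled diffusion $X^*$ with drift $\nabla u$. For $s<T$, therefore,
\[
V_*(s,x)=u(s,x)+\E\int_s^T|\nabla u(t,X^*_t)|^2\md t>V(s,x).
\]
\end{example}

\subsection{Proof of Theorem~\ref{thm:limit}}

The essential infimum of a family of measurable functions on $Q_T$ is the infimum of a countable subfamily. We apply this fact to $\{H(\cdot,\cdot,P,a):a\in A\}$ for each $P\in\mathbb Q^d$. It yields a nonempty countable $D_0\subset A$ such that $H_0=\inf_{a\in D_0}H$ satisfies
\[
H(\cdot,\cdot,P,a)\ge H_0(\cdot,\cdot,P)\quad\text{a.e., for each $a\in A$ and }P\in\mathbb Q^d.
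\]
Consider the Borel set
\[
\mathcal Z=\{(t,x,a):H(t,x,P,a)<H_0(t,x,P)\text{ for some }P\in\mathbb Q^d\}.
\]
Its section at any $a$ is null, and its section at any $a\in D_0$ is empty. Fix $a_0\in D_0$, and on $\mathcal Z$ replace $(b,f)(t,x,a)$ by $(b,f)(t,x,a_0)$.

The new data satisfy Assumption~\ref{ass:main} and have the same mollifications as the old data. Their Hamiltonian equals $H_0$ for rational $P$. Both functions are $\Phi(t,x)$-Lipschitz in $P$, so they agree for all $P$ at a.e.\ $(t,x)$. By Lemma~\ref{lem:DW}(i), the new value function is $V[D_0]$. Lemma~\ref{lem:DW}(iii), applied to the new data, gives $\liminf_{\eps\to0}V_\eps\ge V[D_0]$.

For any nonempty countable $D\subset A$, the function $V_\eps$ is at most the mollified value with actions in $D$. By Lemma~\ref{lem:DW}(iii), the latter converges to $V[D]$. Thus
\[
V[D_0]\le\liminf_{\eps\to0}V_\eps\le\limsup_{\eps\to0}V_\eps\le V[D].
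\]
Taking $D=D_0$ proves pointwise convergence to $V_*=V[D_0]\ge V$. Equicontinuity makes the convergence locally uniform.\qed

\subsection{Proof of Theorem~\ref{thm:bounds}}

\begin{lemma}\label{lem:avoid}
Under Assumptions~\ref{ass:main} and~\ref{ass:profile}, an admissible system with $X_t-\alpha_t\notin N_g$ a.e.\ has cost at least $V_*(s,x)$.
\end{lemma}

\begin{proof}
Let $U$ be the value function of the auxiliary problem with actions $v\in R_g$ and data $G(t,x,v)$. These data are dominated by $\Phi$, because $R_g\subset\overline{g(\R^d)}$ and $G$ is continuous in $v$. We claim that $U=V_*$.

Let $D\subset\R^d$ be countable and contain $\mathbb Q^d$. Since $N_g$ is null, $g(x-D)\subset R_g$ for a.e.\ $x$. If an open ball $O$ meets $R_g$, then $g^{-1}(O)$ has positive measure, so $g^{-1}(O)+\mathbb Q^d$ has full measure by Lebesgue's density theorem. Applying this to all rational balls, we see that $g(x-D)$ is dense in $R_g$ for a.e.\ $x$. Lemma~\ref{lem:DW}(i) now gives $V[D]=U$. Since $V[D]$ decreases as $D$ increases, Theorem~\ref{thm:limit} proves the claim.

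For a system as in the statement, the process $g(X_t-\alpha_t)$ lies in $R_g$ a.e. After a change on a null set, it is an admissible control for the auxiliary problem, with the same state and the same cost. That cost is at least $U(s,x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
(i) Clearly $V\le V^\kappa$. Write $V_*=V[D_0]$ with $D_0$ countable. By Lemma~\ref{lem:step}, this value is approached by step controls, and these have roughness $0$ a.e. Hence $V^\kappa\le V_*$.

Next choose a countable $D\subset\R^d$ such that $g(D)$ is dense in $g(\R^d)$. The problem with actions $y\in D$ and data $G(t,x,g(y))$ has the same Hamiltonian as the original problem, so its value is $V$. By Lemma~\ref{lem:step}, it has systems $(y,X)$, with $y$ a step control, whose costs approach $V(s,x)$. The control $\alpha=X-y$ gives an admissible system for the original problem with the same state and cost. By \eqref{eq:BV} and Lemma~\ref{lem:LLN}, $\rr_\alpha=d$ a.e. Thus $V^d=V$.

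(ii) and (iii). If the cost is less than $V_*(s,x)$, then Lemma~\ref{lem:avoid} shows that $X_t-\alpha_t\in N_g$ on a set of positive measure. Theorem~\ref{thm:lower} gives the stated lower bound for $\rr_\alpha$ a.e.\ on that set. For $\kappa$ below this bound we obtain $V^\kappa\ge V_*$, and equality follows from (i).
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:triangle} and~\ref{thm:shape}}

\begin{proof}[Proof of Theorem~\ref{thm:triangle}]
Choose a null set $F$ with $\dH F=\sigma$ that is a countable union of compact uniformly disconnected sets. We may take a point if $\sigma=0$, a set $\mathcal C_\lambda^d$ if $0<\sigma<d$, and $\bigcup_n\mathcal C_{\lambda_n}^d$ with $\lambda_n\uparrow1/2$ if $\sigma=d$. Apply Example~\ref{ex:drift} with
\[
N=N_{\kappa_0}\cup F.
\]
Since $d-\kappa_0\le\sigma$, we have $\dH N=\sigma$.

The control of Theorem~\ref{thm:equality} keeps $X-\alpha$ in $N$, so it is optimal by \eqref{eq:cost}. Its roughness is $\kappa_0$. Hence $V^\kappa=V$ for $\kappa\ge\kappa_0$.

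If $\rr_\alpha\le\kappa<\kappa_0$ a.e., then $X-\alpha$ avoids $N_{\kappa_0}$ a.e.\ by Theorem~\ref{thm:lower}(i), and it avoids $F$ a.e.\ by Theorem~\ref{thm:lower}(ii). Lemma~\ref{lem:avoid} and Theorem~\ref{thm:bounds}(i) give $V^\kappa=V_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Let $\Lambda\subset[0,d]$ be the countable set consisting of the rationals in $[0,d]$ and the discontinuities of $\phi$. Then
\[
\phi(\kappa)=\inf\{\phi(\lambda):\lambda\in\Lambda,\ \lambda\le\kappa\}\qquad\text{for all }\kappa\in[0,d].
\]
Using the sets of Theorem~\ref{thm:equality}, define
\[
g(y)=\inf\big(\{1\}\cup\{\phi(\lambda):\lambda\in\Lambda,\ y\in N_\lambda\}\big),
\qquad b=0,\qquad f(t,x,a)=e^{-|x|^2}g(x-a).
\]
The state is $X_t=x+B_t-B_s$ for every control. Put $w(s,x)=\E\int_s^Te^{-|X_t|^2}\md t$, which is positive for $s<T$. Since $g=1$ a.e., Lemma~\ref{lem:DW}(i) gives $V[D]=w$ for every countable $D$. Thus $V_*=w$. Since $g\ge0$ and $g=0$ on $N_d$, we have $V=0$.

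For $\lambda\in\Lambda$ with $\lambda\le\kappa$, the control of Theorem~\ref{thm:equality} for $N_\lambda$ has cost at most $\phi(\lambda)w$. Hence $V^\kappa\le\phi(\kappa)w$.

Conversely, suppose that $\rr_\alpha\le\kappa$ a.e. By Theorem~\ref{thm:lower}(i), $X-\alpha$ a.e.\ avoids all the sets $N_\lambda$ with $\lambda\in\Lambda$ and $\lambda>\kappa$. Then $g(X-\alpha)\ge\phi(\kappa)$ a.e., and the cost is at least $\phi(\kappa)w$.
\end{proof}

\appendix

\section{Approximation by step controls}\label{app:step}

A \emph{step control} is an adapted control that takes finitely many values and is constant on each interval of a finite deterministic partition. The following argument is standard.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{ass:main} hold and let $A$ be countable. Then $V(s,x)$ is the infimum of the costs of admissible systems with step controls.
\end{lemma}

\begin{proof}
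Let $X_t=x+B_t-B_s$ on a fixed stochastic basis. H\"older's inequality for the heat kernel gives
\[
\sup_{r,y}\E\int_r^{(r+\tau)\wedge T}\Phi^2(t,y+B_t-B_r)\md t\le C\tau^{1-(d+2)/p}\|\Phi\|_{L^p}^2.
\]
By Khasminskii's lemma, $\int_s^T\Phi^2(t,X_t)\md t$ has exponential moments of all orders. Hence, for progressively measurable $A$-valued $\alpha$, the variables
\[
Z^\alpha=\exp\Big(\frac1{\sqrt2}\int_s^Tb(t,X_t,\alpha_t)\cdot\mathrm dW_t-\frac14\int_s^T|b(t,X_t,\alpha_t)|^2\md t\Big)
\]
are probability densities, bounded in $L^4$ uniformly in $\alpha$. Under $Z^\alpha\PP$, the pair $(\alpha,X)$ forms an admissible system. Its cost is $\E F^\alpha$, where
\[
F^\alpha=Z^\alpha\int_s^Tf(t,X_t,\alpha_t)\md t.
\]
The variables $F^\alpha$ are bounded in $L^2$.

Let $\alpha_t=\gamma(t,X_t)$ for a Borel feedback $\gamma$. The closed-loop equation has uniqueness in law, by \cite{KR} and the Yamada--Watanabe theorem. So $\E F^\alpha$ is the cost of $\gamma$.

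Each set $\{\alpha=a\}$ can be approximated in $\mathrm dt\otimes\PP$ measure by finite unions of sets $[t_1,t_2)\times\Gamma$ with $\Gamma\in\mathcal F_{t_1}$. Since $A$ is countable, there are step controls $\alpha^n$ with $(\mathrm dt\otimes\PP)(\alpha^n\ne\alpha)\to0$. Dominated convergence and It\^o's isometry give $F^{\alpha^n}\to F^\alpha$ in probability, and hence in $L^1$. Lemma~\ref{lem:DW}(ii) completes the proof.
\end{proof}

\section{A counterexample without the translation structure}\label{app:smooth}

Theorem~\ref{thm:bounds}(ii) has no analogue for general Borel data, even if the exceptional states for each time and action form a finite set. The reason is that the current value of a smooth control can encode the past of the state.

\begin{proposition}
Let $A=\R^d$, and let $u$ and $f$ be as in Example~\ref{ex:drift}. There is a Borel set $S\subset Q_T\times A$, with $\{x:(t,x,a)\in S\}$ finite for every $(t,a)$, such that the drift
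\[
b(t,x,a)=\one_{\{(t,x,a)\notin S\}}\nabla u(t,x)
\]
gives $V<V_*$ on $[0,T)\times\R^d$, and from every initial point there is an optimal control with $C^\infty$ paths.
\end{proposition}

\begin{proof}
Let $(q_n,O_n)_{n\ge1}$ list all pairs consisting of a rational time in $[0,T]$ and a rational open ball in $\R^d$. Put $\psi(r)=e^{-1/r}$ for $r>0$ and $\psi(r)=0$ otherwise. Choose $c_n>0$ such that $\sum_{j>n}c_j<c_n\psi(2^{-n})$ for all $n$, and fix a unit vector $e$. For $w\in C([0,T];\R^d)$, define
\[
a_t(w)=e\sum_{n\ge1}c_n\,\psi(t-q_n)\,\one_{\{w(q_n)\in O_n\}}.
\]
This is a $C^\infty$ function of $t$, and it depends only on the restriction of $w$ to $[0,t]$.

Let $\mathcal T$ be the Borel set of $t\in(0,T]$ such that $|t-q_n|\ge2^{-n}$ for all $n$ larger than some $n_0(t)$. It has full measure. For $t\in\mathcal T$, consider the digits $\one_{\{w(q_n)\in O_n\}}$ with $q_n<t$. By the choice of $c_n$, the value $a_t(w)$ and the digits with $n\le n_0(t)$ determine all the remaining ones. Together, the digits determine $w$ on $[0,t]$. Thus at most $2^{n_0(t)}$ paths on $[0,t]$ give the same value of $a_t$.

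Let $S$ be the image of the Borel map
\[
(t,w)\mapsto(t,w(t),a_t(w)),\qquad t\in\mathcal T,\quad w\text{ constant on }[t,T].
\]
This map is finite-to-one, so $S$ is Borel by the Lusin--Novikov theorem \cite[Theorem~18.10]{Kechris}. Its sections at fixed $(t,a)$ are finite. The mollified data are therefore those of Example~\ref{ex:drift}, and $V_*(s,x)>u(s,x)$ for $s<T$.

As in \eqref{eq:cost}, every admissible system has cost at least $u(s,x)$. Take $X_t=x+B_{t\vee s}-B_s$ and $\alpha_t=a_t(X)$. Then $(t,X_t,\alpha_t)\in S$ for all $t\in\mathcal T$, so the drift vanishes a.e. This system is admissible and has cost $u(s,x)$.
\end{proof}

\end{document}
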